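\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Rrel}{R_{\rm rel}}
\newcommand{\PGM}{{\rm PGM}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Polar Gaussian Mechanism: Dimension-Free and\\ Asymptotically Optimal Privacy under Relative L2 Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A query has relative L2 sensitivity $\eta$ if changing one record moves its value by at most a fraction $\eta$ of its norm, up to an additive term. Hendrikx, Mangold and Bellet release such queries with the Relative Gaussian Mechanism (RGM). In dimension $d$, their R\'enyi Differential Privacy (RDP) bound exceeds $2\alpha\eta^2d$ however much noise is added, and it only covers orders $\alpha\lesssim1/\eta$. We remove both restrictions. Our \emph{Polar Gaussian Mechanism} is unbiased and, with no more mean squared error than RGM at noise level $\gamma$, satisfies $(\alpha,\frac{\alpha\eta^2}{2\gamma}(1+6\gamma))$-RDP for every $\alpha$ and every $d$. Changing the noise distribution in RGM provably cannot achieve this. We also prove lower bounds for arbitrary mechanisms, biased or not. They show that our privacy--error trade-off is asymptotically optimal, including the leading constant. Finally, we deduce dimension-free guarantees for private gradient descent.
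\end{abstract}

\section{INTRODUCTION}

Differential Privacy (DP) \citep{dmns} limits what the answer to a query can disclose about any one record. The holder of a dataset $x$ publishes a randomized approximation of $\cR(x)\in\R^d$, whose law must change little when $x$ is replaced by a neighbor $y\sim x$. We take the relation $\sim$ to be symmetric, and measure the change with the R\'enyi divergence $\mathcal D_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_Q[({\rm d}P/{\rm d}Q)^\alpha]$.

\begin{definition}[\citealp{mironov,bs16}]
A mechanism $M$ is $(\alpha,\varepsilon)$-RDP if $\mathcal D_\alpha(M(x)\|M(y))\le\varepsilon$ whenever $x\sim y$. It is $\mu^2/2$-zCDP (zero-concentrated DP) if it is $(\alpha,\alpha\mu^2/2)$-RDP for all $\alpha>1$.
\end{definition}

If $\norm{\cR(x)-\cR(y)}\le\mu$ for all neighbors, then adding standard Gaussian noise is $\mu^2/2$-zCDP. It also satisfies the stronger notion of $\mu$-Gaussian DP (GDP): telling $x$ from $y$ is at least as hard as telling $\cN(0,1)$ from $\cN(\mu,1)$ \citep{drs}. Neither guarantee involves the dimension.

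Many queries, such as least squares gradients, admit no useful bound of this kind. \citet{hmb} instead assume \emph{$(\eta,\Rrel)$-relative L2 sensitivity}, with $\eta>0$ and $\Rrel\ge0$:
\begin{equation}\label{eq:rel}
\norm{\cR(x)-\cR(y)}^2\le\eta^2\norm{\cR(x)}^2+\Rrel^2\qquad\text{for all }x\sim y.
\end{equation}
Their Relative Gaussian Mechanism (RGM) outputs $\cR(x)+\cN(0,(\gamma\norm{\cR(x)}^2+\sigma^2)I_d)$. Their main theorem states that, if $\alpha<1+1/(\eta(2+\eta))$ and $\sigma^2\ge\gamma\eta^{-2}[1-\eta(\alpha-1)]\Rrel^2$, then RGM is $(\alpha,\varepsilon_{\rm RGM})$-RDP with
\begin{equation}\label{eq:rgm}
\varepsilon_{\rm RGM}=\frac{\alpha\eta^2}{2\gamma}\times\frac{1+\gamma d(2+\eta)^2(1+\eta)^2}{1-\eta(\alpha-1)(2+\eta)}.
\end{equation}
This is larger than $2\alpha\eta^2d$ for every $\gamma$. They show that such a floor is inherent to RGM, and leave open how to reduce the dependence on $d$ with another mechanism.

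To see what is at stake, take $d=10^6$, $\eta=10^{-3}$, $\Rrel=0$ and $\gamma=10^{-4}$, so that the noise along any fixed direction is $1\%$ of $\norm{\cR(x)}$. If this norm were the same on all datasets, the release would cost $\varepsilon=0.005\alpha$. The bound~\eqref{eq:rgm} is $400$ times larger, because a million noisy coordinates reveal the noise scale almost exactly. \textbf{We show that this loss can be avoided almost entirely}: in this example, our mechanism costs $0.005003\alpha$ at the same mean squared error.

We make four contributions. \textbf{(i)} We show that relative sensitivity becomes ordinary L2 sensitivity in suitable polar coordinates. \textbf{(ii)} We use this to build the unbiased \emph{Polar Gaussian Mechanism} (PGM), which is $\mu$-GDP for any prescribed $\mu$. At equal mean squared error, it replaces the second factor in~\eqref{eq:rgm} by $1+6\gamma$, for all $\alpha$, $\eta$ and $d$. \textbf{(iii)} We prove lower bounds that match asymptotically with the sharp constant, both for zCDP and for RDP at a single order. \textbf{(iv)} We obtain guarantees for private gradient descent in which $d$ does not appear.

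After discussing prior work in Section~\ref{sec:related}, we give the change of coordinates in Section~\ref{sec:polar} and the mechanism in Section~\ref{sec:pgm}. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:gd} treats gradient descent.

\section{RELATED WORK}\label{sec:related}

\textbf{Local and smooth sensitivity.} RGM belongs to the smooth sensitivity framework of \citet{nrs}, in which a fixed noise is multiplied by a data-dependent scale. For scalar queries, \citet{bdrs} analyze Gaussian noise at bounded R\'enyi orders, and \citet{bs19} obtain zCDP with other distributions, one of which has a log-normal scale. Recent results for vectors still pay for the change of scale in proportion to $d$: see \citet{qxy} for RDP and \citet{ys} for pure DP. Privately releasing an upper bound on the local sensitivity \citep{vadhan} avoids this cost, but the bound can fail, so the analysis gives $(\varepsilon,\delta)$-DP rather than RDP. To our knowledge, \eqref{eq:rgm} is the best RDP guarantee published for assumption~\eqref{eq:rel}.

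\textbf{Transformed queries.} Perturbing the logarithm of a positive scalar is an established technique \citep{lp,haney,finley,webb}. In particular, our estimate of the norm is the debiased log-normal estimator used by \citet{finley}, who also remove bias with Hermite polynomials, following \citet{washio}. Releasing direction and magnitude separately goes back at least to \citet{bhowmick} in local DP, and was applied to clipped gradients by \citet{duan}. We combine these two ideas. The additional ingredients are a joint sensitivity bound, thanks to which the privacy budget need not be split, and a cubic correction that reduces the variance.

\textbf{Lower bounds.} Under absolute sensitivity, the optimality of Gaussian noise was studied by \citet{nt} among unbiased mechanisms and by \citet{wbp} among additive ones. Our proofs use several classical tools: averaging over rotations, as \citet{aft} do in local DP, a Hunt--Stein type argument across scales, the Hammersley--Chapman--Robbins inequality, and packing \citep{ht,bs16}.

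\textbf{Private gradient descent.} Adaptive clipping \citep{andrew} also tracks the scale of the gradients, at the price of a bias. \citet{hmb} explain when gradients satisfy~\eqref{eq:rel} and how to enforce it for quadratic objectives. The use of the trace of the Hessian in place of the dimension follows earlier work such as \citet{mmz}.

\section{RELATIVE L2 SENSITIVITY IN POLAR COORDINATES}\label{sec:polar}

For $u\in\R^d$, we write
\[
r=\Rrel/\eta,\qquad\beta=\log(1+\eta),\qquad S(u)=\sqrt{\norm u^2+r^2},\qquad v(u)=\frac{(u,r)}{S(u)}\in\R^{d+1}.
\]
Thus $S(u)$ and $v(u)$ are the norm and the direction of $(u,r)$. With $\sigma^2=\gamma r^2$, RGM has covariance $\gamma S(u)^2I_d$ when $\cR(x)=u$.

\begin{definition}[Adjacent values]
We write $u\sim u'$ if $\norm{u-u'}\le\eta\min\{S(u),S(u')\}$.
\end{definition}

Assumption~\eqref{eq:rel} says exactly that neighboring datasets have adjacent values. From now on, a \emph{mechanism} is a Markov kernel $u\mapsto M(u)$ from $\R^d$ to $\R^d$, and privacy refers to this adjacency. Its guarantees then hold for $x\mapsto M(\cR(x))$ whenever $\cR$ satisfies~\eqref{eq:rel}. If $S(u)=0$, then $u=0$ is adjacent only to itself, and we simply release $0$.

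\begin{lemma}[Polar sensitivity]\label{lem:polar}
If $u\sim u'$ and $S(u)>0$, then
\[
\frac{\norm{v(u)-v(u')}^2}{\eta^2}+\frac{(\log S(u)-\log S(u'))^2}{\beta^2}\le1 .
\]
\end{lemma}

\begin{proof}
Denote the norms and directions by $S,S',v,v'$. By symmetry, assume $S'=e^\ell S$ with $\ell\ge0$. We have $\norm{u-u'}^2=\norm{Sv-S'v'}^2=(S'-S)^2+SS'\norm{v-v'}^2$, so adjacency gives $(e^\ell-1)^2+e^\ell\norm{v-v'}^2\le\eta^2$. Hence $\ell\le\beta$, and
\[
\norm{v-v'}^2\le(e^{\beta-\ell}-1)(\eta+e^\ell-1)\le\eta^2(1-\ell/\beta)(1+\ell/\beta).
\]
The last step applies the convexity bound $e^z-1\le\eta z/\beta$, valid on $[0,\beta]$, to each factor.
\end{proof}

\section{THE POLAR GAUSSIAN MECHANISM}\label{sec:pgm}

\subsection{Mechanism and privacy guarantees}

By Lemma~\ref{lem:polar}, noise of \emph{fixed} variance suffices to privatize $(v,\log S)$. It remains to recover $u$ without bias and with little variance. Given a privacy level $\mu>0$, we set throughout
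\[
t=\eta^2/\mu^2,\qquad s=\beta^2/\mu^2\le t .
\]

\begin{definition}[Polar Gaussian Mechanism]
Let $c=[2+(d+9)t+(d+3)t^2]^{-1}$. Draw independently $Y\sim\cN(v(u),tI_{d+1})$ and $Y_0\sim\cN(\log S(u),s)$. Then $\PGM_\mu(u)$ consists of the first $d$ coordinates of
\[
e^{Y_0-s/2}\,\Big[1-c\big(\norm Y^2-1-(d+3)t\big)\Big]\,Y .
\]
\end{definition}

This takes $O(d)$ operations. With $c=0$, the radial direction would be perturbed twice, once by $Y$ and once by $Y_0$. The bracket uses the fact that $\norm{v(u)}=1$ to cancel part of the first perturbation.

\begin{theorem}[Guarantees of PGM]\label{thm:main}
Let $d\ge1$, $\eta>0$, $\Rrel\ge0$ and $\mu>0$. Then $\PGM_\mu$ is $\mu$-GDP, and it is $(\alpha,\alpha\mu^2/2)$-RDP for every $\alpha>1$. Moreover, for all $u$, $\E\,\PGM_\mu(u)=u$ and
\begin{align}
\Cov(\PGM_\mu(u))&\preccurlyeq\Big(1+\min\Big\{1,\frac{d+9}2\,te^t\Big\}\Big)\,te^s\,S(u)^2I_d,\label{eq:cov}\\
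\E\norm{\PGM_\mu(u)-u}^2&\le\big(d+\min\{3,\,5d\,te^t\}\big)\,te^s\,S(u)^2.\label{eq:mse}
\end{align}
\end{theorem}

The results of this section are proved in Appendix~\ref{app:upper}.

\paragraph{Every privacy level is achievable.} Theorem~\ref{thm:main} places no condition on $\mu$. Since PGM post-processes an ordinary Gaussian mechanism, Gaussian accounting applies unchanged \citep{drs}. For instance, $T$ adaptive calls are $\mu\sqrt T$-GDP. One call is $(\varepsilon,\delta)$-DP with $\delta=\Phi(\frac\mu2-\frac\varepsilon\mu)-e^\varepsilon\Phi(-\frac\mu2-\frac\varepsilon\mu)$, where $\Phi$ is the standard normal distribution function.

\subsection{Privacy loss and comparison with RGM}

We now fix the noise level and ask how much privacy it provides.

\begin{corollary}[Privacy at the noise level of RGM]\label{cor:gamma}
Let $\gamma>0$ and $K\in\{5,(d+9)/2\}$. There is $\mu$ such that $\PGM_\mu$ is $(\alpha,\varepsilon)$-RDP for all $\alpha>1$, with
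\begin{equation}\label{eq:ours}
\varepsilon=\frac{\alpha\eta^2}{2\gamma}\times\big(1+\gamma+\min\{1,K\gamma\}\big),
\end{equation}
and has mean squared error at most $d\gamma S(u)^2$ if $K=5$, or covariance at most $\gamma S(u)^2I_d$ if $K=(d+9)/2$.
\end{corollary}

\paragraph{Relative vs.\ Polar Gaussian Mechanism.} The second factor in~\eqref{eq:rgm} exceeds $1+4d\gamma$. At equal mean squared error, ours is at most $1+6\gamma$. If we require no more variance than RGM \emph{in every direction}, it is at most $\min\{2+\gamma,\,1+(d+11)\gamma/2\}$. So, for $d\ge2$, \eqref{eq:ours} is strictly smaller than~\eqref{eq:rgm} for all values of the parameters. For $d=1$, the floor and the restriction on $\alpha$ still disappear, but $1+6\gamma$ can exceed the factor in~\eqref{eq:rgm}.

The bound~\eqref{eq:rgm} also allows the smaller baseline $\sigma^2=\vartheta\gamma r^2$, with $\vartheta=1-\eta(\alpha-1)$. We match it by running PGM with $\eta/\sqrt\vartheta$ in place of $\eta$. This divides~\eqref{eq:ours} by $\vartheta$, which is larger than the denominator $1-\eta(\alpha-1)(2+\eta)$ in~\eqref{eq:rgm}, so the strict improvement persists. Note that these comparisons concern second moments: PGM has log-normal tails, heavier than those of RGM.

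\paragraph{Large noise at a fixed order.} If one order is enough, the additive term $\gamma$ in~\eqref{eq:ours} can be traded for a constant factor. The condition below holds whenever~\eqref{eq:rgm} applies.

\begin{proposition}\label{prop:large}
If $\alpha(\alpha-1)\eta^2\le1$, then for every $\gamma>0$ there is an unbiased $(\alpha,5\alpha\eta^2/\gamma)$-RDP mechanism with covariance at most $\gamma S(u)^2I_d$.
\end{proposition}

\paragraph{Other noise distributions.} \citet{hmb} suggest non-Gaussian noise as a way to reduce the dependence on $d$. For guarantees at all orders, this can save at most logarithmic factors.

\begin{proposition}\label{prop:additive}
Let $d\ge2$, $\eta\le1$ and $M(u)=u+S(u)\,\Xi$, where the law of $\Xi$ does not depend on $u$ and $\E\norm\Xi^2\le d\gamma$. If $M$ is $\mu^2/2$-zCDP, then
\[
\mu^2\ge\frac{\eta^2(d-2)\log2}{\big(6+4\log(1+32d\gamma)\big)^2}.
\]
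\end{proposition}

\section{TIGHTNESS AMONG ALL MECHANISMS}\label{sec:lower}

We now compare PGM with arbitrary mechanisms. Equivalently, we consider all private algorithms for the hardest query satisfying~\eqref{eq:rel}, the identity on $(\R^d,\sim)$. Particular queries may of course be easier. The constant output $0$ has squared error at most $S(u)^2$, which motivates the following parametrization.

\begin{definition}
A mechanism $M$ is \emph{$V$-accurate} if $\E\norm{M(u)-u}^2\le\frac V{1+V}S(u)^2$ for all $u$.
\end{definition}

If $M$ is unbiased with mean squared error at most $VS(u)^2$, then $M/(1+V)$ is $V$-accurate, since its error is at most $(VS(u)^2+V^2\norm u^2)/(1+V)^2$. A lower bound on $V$ therefore controls both the variance of unbiased mechanisms and the error of biased ones.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\eta\le1$ and $\bar\eta=\eta\sqrt{1-\eta^2/4}$, and let $M$ be $V$-accurate.

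\noindent{\rm(i)} If $M$ is $(\alpha,\varepsilon)$-RDP for some $\alpha>1$ and $\varepsilon>0$, then
\[
\sqrt V+\alpha\eta\sqrt{1+V}\ge\bar\eta\sqrt{\frac{\alpha(d-1)}{2\varepsilon}} .
\]
{\rm(ii)} If $M$ is $\mu^2/2$-zCDP, then for every integer $k\ge1$,
\[
V\ge\frac{(e^{k\beta}-1)^2}{e^{k^2\mu^2}-1}+\Big(\frac{\bar\eta\sqrt{d-1}}\mu-\eta\sqrt{1+V}\Big)_+^2 .
\]
{\rm(iii)} If $M$ is $\mu^2/2$-zCDP, then for every even integer $p\ge4$ with $p\mu^2<1$,
\[
V\ge(d-2p-2)\,te^s\exp\Big(-\eta-2(1+t)\Big(\frac1p+\mu\sqrt p\Big)\Big).
\]
\end{theorem}

The proofs for this section are in Appendix~\ref{app:lower}. The idea behind (iii) is that privacy at high orders forces the noise orthogonal to $u$ to be large in $L^q$ for $q$ close to $1$, and not only in $L^2$. Group privacy along the ray through $u$ then produces the additional factor $e^s$ in the second moment.

\paragraph{A single order.} By (i), any unbiased $(\alpha,\varepsilon)$-RDP mechanism with mean squared error at most $d\gamma S(u)^2$ has
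\[
\varepsilon\ge\frac{\alpha\eta^2}{2\gamma}\times\frac{(1-1/d)(1-\eta^2/4)}{\big(1+\alpha\eta\sqrt{1+1/(d\gamma)}\big)^2}.
\]
Consider the regime $d\gamma\ge1$, in which the dimension term dominates~\eqref{eq:rgm}. Corollary~\ref{cor:gamma} with $K=5$ is then optimal up to a factor $1+o(1)$ as $\gamma\to0$ and $\alpha\eta\to0$. For all $\gamma\ge1/d$, $d\ge2$ and $\alpha\eta\le1$, this bound and Proposition~\ref{prop:large} place the best $\varepsilon$ between $\alpha\eta^2/(32\gamma)$ and $5\alpha\eta^2/\gamma$.

\paragraph{All orders.} Let $V^\star$ be the infimum of all $V$ for which a $V$-accurate $\mu^2/2$-zCDP mechanism exists. The minimax relative squared error is thus $V^\star/(1+V^\star)$.

\begin{corollary}[Optimal trade-off]\label{cor:sharp}
Along any sequence of parameters with $(1+t)\eta\to0$ and $(t+\mu^2)/d\to0$,
\[
V^\star=(1+o(1))\,\frac{d\eta^2}{\mu^2}\exp\Big(\frac{\log^2(1+\eta)}{\mu^2}\Big).
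\]
If instead $d$ and $\eta\le1$ are fixed and $\mu\to0$, then $\log V^\star=(1+o(1))\log^2(1+\eta)/\mu^2$.
\end{corollary}

Both rates are attained by rescaling PGM, so they also hold under $\mu$-GDP. The first statement covers fixed dimensions when $\eta\ll\mu\ll1$, and high dimensions when $\eta/\mu$ is any constant. In particular, the exponential factor in Theorem~\ref{thm:main} cannot be avoided.

\section{THE SPECIAL CASE OF GRADIENT DESCENT}\label{sec:gd}

Suppose that, for every $\theta\in\R^d$, the query $D\mapsto\nabla f(\theta;D)$ satisfies~\eqref{eq:rel}. Given a total budget $\mu_{\rm tot}$, a public step size $\tau$ and a public starting point $\theta_0$, we run $T$ steps of
\begin{equation}\label{eq:gd}
\theta_{j+1}=\theta_j-\tau\,\PGM_{\mu_{\rm tot}/\sqrt T}\big(\nabla f(\theta_j;D)\big).
\end{equation}

\begin{theorem}\label{thm:gd}
The sequence~\eqref{eq:gd} is $\mu_{\rm tot}$-GDP. Assume moreover that $f=f(\cdot;D)$ is $C^2$ with minimum $f_\star$, that $\nabla^2f\preccurlyeq H$ for a fixed matrix $H\succcurlyeq0$ with largest eigenvalue $L$, and that $\norm{\nabla f}^2\ge2\nu(f-f_\star)$ with $0<\nu\le L$. Let $d_H={\rm tr}(H)/L$. If $\tau=1/(2L)$ and $3Td_H\eta^2\le\mu_{\rm tot}^2$, then
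\[
\E f(\theta_T)-f_\star\le\Big(1-\frac\nu{2L}\Big)^T\big(f(\theta_0)-f_\star\big)+\frac{3Td_H\Rrel^2}{4\nu\mu_{\rm tot}^2}.
\]
\end{theorem}

See Appendix~\ref{app:gd} for the proof. By comparison, composing~\eqref{eq:rgm} over $T$ steps certifies $(\alpha,\alpha\mu_{\rm tot}^2/2)$-RDP only if $4Td\eta^2<\mu_{\rm tot}^2$. Theorem~\ref{thm:gd} replaces $d$ by the effective dimension $d_H\le d$, and needs this condition only for utility.

\section{CONCLUSION}

Under relative L2 sensitivity, the dimension-dependent privacy floor and the restriction on the R\'enyi order come from the mechanism, not from the assumption. Adding Gaussian noise in polar coordinates removes both, and gives the asymptotically optimal error. We have not determined the exact optimum for fixed $\eta$ and $\mu$, nor the sharp constant at a single order when $\gamma$ is not small.

\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

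Appendices~\ref{app:upper}, \ref{app:lower} and~\ref{app:gd} prove the results of Sections~\ref{sec:pgm}, \ref{sec:lower} and~\ref{sec:gd}, respectively. We write $\norm X_q=(\E|X|^q)^{1/q}$ for real random variables, and use two standard facts.

\emph{Change of measure.} If $\mathcal D_\alpha(P\|Q)\le\varepsilon$ and $F\ge0$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E_PF\le\big(e^\varepsilon\,\E_QF^{\alpha/(\alpha-1)}\big)^{(\alpha-1)/\alpha}.
\end{equation}

\emph{Group privacy} \citep{bs16}. Call two laws \emph{$\mu$-close} if their R\'enyi divergences, in both directions, are at most $\alpha\mu^2/2$ for all $\alpha>1$. If consecutive laws in $P_0,\dots,P_k$ are $\mu$-close, then $P_0$ and $P_k$ are $k\mu$-close.

\section{Proofs for the Polar Gaussian Mechanism}\label{app:upper}

\subsection{Privacy and variance (Theorem~\ref{thm:main})}

\textbf{Privacy.} The vector $(Y/\sqrt t,Y_0/\sqrt s)$ equals $\mu\,(v(u)/\eta,\log S(u)/\beta)$ plus standard Gaussian noise. By Lemma~\ref{lem:polar}, its mean moves by at most $\mu$ between adjacent inputs. The privacy claims follow from those of the Gaussian mechanism by post-processing.

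\textbf{The direction estimate.} Fix a unit vector $h\in\R^{d+1}$, and let
\[
F(y)=\langle h,y\rangle\big[1-c(\norm y^2-1-(d+3)t)\big].
\]
For any $w\in\R^{d+1}$ and $W\sim\cN(w,tI_{d+1})$, we have $\E[\norm W^2W]=(\norm w^2+(d+3)t)w$. Therefore
\[
g(w):=\E F(W)=\langle h,w\rangle(1+c-c\norm w^2).
\]
Let $v=v(u)$ and $a=\langle h,v\rangle$. Since $\norm v=1$, we get $\E F(Y)=a$. Parseval's identity for the Hermite expansion of the cubic polynomial $F$ reads $\Var F(Y)=\sum_{k=1}^3\frac{t^k}{k!}\norm{\nabla^kg(v)}^2$, with Frobenius norms. The derivatives are
\begin{align*}
\nabla g(v)&=h-2cav,&\norm{\nabla g(v)}^2&=1-4ca^2+4c^2a^2,\\
\nabla^2g(v)&=-2c(hv^\top+vh^\top+aI_{d+1}),&\norm{\nabla^2g(v)}^2&=4c^2(2+(d+7)a^2),\\
\partial_{ijl}g(v)&=-2c(h_i\delta_{jl}+h_j\delta_{il}+h_l\delta_{ij}),&\norm{\nabla^3g(v)}^2&=12c^2(d+3).
\end{align*}
Hence $\Var F(Y)/t$ is affine in $a^2$. At $a=0$ it equals $1+\kappa_0$, where $\kappa_0=2c^2t(2+(d+3)t)$. At $a^2=1$ it equals
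\[
\kappa_1=1-4c+2c^2\big(2+(d+9)t+(d+3)t^2\big)=1-2c.
\]
Let $\omega=(d+9)t+(d+3)t^2\le(d+9)te^t$, so that $c=1/(2+\omega)$ and $\kappa_1=c\omega$. Since $2c\le1$, $t(2+(d+3)t)\le\omega$ and $c(2+(d+3)t)\le1$, we have
\begin{equation}\label{eq:kappa}
\kappa_0\le\kappa_1\le\min\Big\{1,\frac{d+9}2te^t\Big\},\qquad\kappa_0\le2ct\le\min\Big\{t,\frac2{d+9}\Big\}.
\end{equation}

\textbf{Multiplying by the norm estimate.} The variable $G=e^{Y_0-s/2}/S(u)$ is independent of $Y$, with $\E G=1$ and $\E G^2=e^s$. For $h\in\R^d\times\{0\}$, the component of the output along $h$ is $S(u)GF(Y)$. Its mean $S(u)a$ is the component of $u$ along $h$, so PGM is unbiased. Using $e^s-1\le te^s$,
\[
\Var(GF(Y))=e^s\Var F(Y)+(e^s-1)a^2\le te^s\big[1+\kappa_0+(\kappa_1-\kappa_0)a^2\big].
\]
Together with~\eqref{eq:kappa}, this gives~\eqref{eq:cov}. Now sum over the first $d$ basis vectors $h$. The corresponding values of $a^2$ add up to at most $1$, so the mean squared error is at most $te^sS(u)^2[d+(d-1)\kappa_0+\kappa_1]$. By~\eqref{eq:kappa}, $(d-1)\kappa_0+\kappa_1$ is at most $3$, and also at most $(d-1+\frac{d+9}2)te^t\le5d\,te^t$. This proves~\eqref{eq:mse}.\qed

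\subsection{Proof of Corollary~\ref{cor:gamma}}

Choose $\mu$ so that $b=te^t$ satisfies $b(1+\min\{1,Kb\})=\gamma$. Since $s\le t$, the covariance claim follows from~\eqref{eq:cov}. The claim for $K=5$ follows by taking the smaller of~\eqref{eq:mse} and the trace of~\eqref{eq:cov}. Finally, $e^{-t}\ge1-t$ and $b\le\gamma$ give
\[
\frac{\mu^2}{\eta^2}=\frac1t\le1+\frac1b\le1+\frac{1+\min\{1,K\gamma\}}\gamma,
\]
so $\alpha\mu^2/2$ is at most~\eqref{eq:ours}.\qed

\subsection{Proof of Proposition~\ref{prop:large}}

For $\gamma\le7$, use Corollary~\ref{cor:gamma}, in which the second factor is at most $9$. For $\gamma>7$, let $\pi=7/\gamma$. Output $\PGM_\eta(u)/\pi$ with probability $\pi$, and $0$ otherwise. This is unbiased. Here $t=1$, so by~\eqref{eq:cov} the second moment matrix is at most $(2e+1)S(u)^2I_d/\pi\preccurlyeq\gamma S(u)^2I_d$. Let $z=\alpha(\alpha-1)\eta^2/2\le1/2$. Revealing the coin can only increase the divergence, so
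\[
e^{(\alpha-1)\mathcal D_\alpha}\le1-\pi+\pi e^z\le1+1.3\,\pi z .
\]
Thus $\mathcal D_\alpha\le1.3\,\pi z/(\alpha-1)\le5\alpha\eta^2/\gamma$.\qed

\subsection{Proof of Proposition~\ref{prop:additive}}

Let $Q_{z,h}$ be the law of $z+h\Xi$, for $z\in\R^d$ and $h>0$. Closeness of two laws is preserved when the same affine map is applied to both. Hence, if $u\sim u'$ and $S(u)>0$, then $Q_{0,1}$ is $\mu$-close to $Q_{(u'-u)/S(u),\,S(u')/S(u)}$.

\textbf{Translations.} Let $\norm z\le\eta$. Since $d\ge2$, for large $h$ there is $u_0\perp z$ with $\norm{u_0}^2=h^2(1-\norm z^2/4)-r^2$. The points $u_0\mp hz/2$ both have $S=h$ and are adjacent. So $Q_{0,1}$ is $\mu$-close to $Q_{z,1}$.

\textbf{Dilations.} Take $u'=(1+\eta)u$ with $\norm u$ so large that $h_0=S(u')/S(u)\ge e^{\eta/2}$, which is possible because $\log(1+\eta)>\eta/2$. Then $Q_{0,1}$ is $\mu$-close to some $Q_{z_0,h_0}$ with $\norm{z_0}\le\eta$. By the previous step, the latter is $\mu$-close to $Q_{0,h_0}$. So the scale can be multiplied or divided by $h_0$ in two steps.

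\textbf{Packing.} Let $R_0=\sqrt{1+32d\gamma}$ and $\norm z\le R_0$. To go from $Q_{0,1}$ to $Q_{z,1}$, dilate $j=\lceil2\eta^{-1}\log R_0\rceil$ times, which makes the scale at least $R_0$. Then translate $\lceil1/\eta\rceil$ times, and contract $j$ times. The number of steps is
\[
k=4j+\lceil1/\eta\rceil\le(6+8\log R_0)/\eta .
\]
By a volume argument, the ball of radius $R_0$ contains $2^d$ points at mutual distances greater than $R_0/2$. The closed balls of radius $R_0/4$ around them are disjoint, so one of them, say $B$ with center $z$, has $Q_{0,1}(B)\le2^{-d}$. Markov's inequality gives $Q_{z,1}(B)\ge1/2$. Group privacy and~\eqref{eq:holder} with $\alpha=2$ yield $1/4\le e^{k^2\mu^2}2^{-d}$, and the claim follows.\qed

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Symmetrization}

Replace $M(u)$ by $O^\top M(Ou)$, where $O$ is a Haar-distributed orthogonal matrix. This preserves accuracy. It also preserves privacy, because adjacency is invariant under $O$ and $e^{(\alpha-1)\mathcal D_\alpha}$ is jointly convex. We may thus assume that $M(Ou)$ has the law of $OM(u)$ for every fixed orthogonal $O$.

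Let $m=d-1$, let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and let $\rho>0$. By invariance under the stabilizer of $\mathbf e_1$,
\[
M(\rho\mathbf e_1)/\rho\quad\text{has the law of}\quad(X_\rho,N_\rho\xi),
\]
where $N_\rho\ge0$, and $\xi$ is uniform on the unit sphere of $\R^m$ and independent of $(X_\rho,N_\rho)$. For $d=1$, set $N_\rho=0$. Let $a_\rho=\E X_\rho$ and $b_\rho=\E[X_\rho^2+N_\rho^2]$.

Accuracy reads $b_\rho-2a_\rho+1\le\frac V{1+V}(1+r^2/\rho^2)$. Fix $V'>V$. There is $\rho_0>0$ such that $2a_\rho-b_\rho\ge1/(1+V')$ for all $\rho\ge\rho_0$. Since $a^2/b\ge2a-b$ for $b>0$, we obtain, for these $\rho$,
\begin{equation}\label{eq:ab}
a_\rho\ge\frac1{2(1+V')},\qquad b_\rho\le(1+V')a_\rho^2,\qquad\Var X_\rho+\E N_\rho^2\le V'a_\rho^2 .
\end{equation}
Moreover, for every $\lambda\ge1$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:scale}
a_{\lambda\rho}\ge(1-\delta)a_\rho\quad\text{for some }\rho\ge\rho_0 .
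\end{equation}
Otherwise $a_{\lambda^j\rho_0}$ would tend to $0$, contradicting~\eqref{eq:ab}.

In the next two subsections, $d\ge2$, and we fix $\rho\ge\rho_0$ and omit it from the notation. The unit vector $v'=(1-\eta^2/2)\mathbf e_1+\bar\eta\mathbf e_2$ is at distance $\eta$ from $\mathbf e_1$, so $\rho v'\sim\rho\mathbf e_1$. Let $Q$ and $P$ be the laws of $M(\rho\mathbf e_1)/\rho$ and $M(\rho v')/\rho$. Write $y_{\ge j}=(y_j,\dots,y_d)$. As $P$ is the image of $Q$ under a rotation of the first two coordinates, we can realize both laws with $y_{\ge3}=N(\xi_2,\dots,\xi_m)$ and
\begin{equation}\label{eq:coupling}
y_2=N\xi_1\ \text{ under }Q,\qquad y_2=\bar\eta X+(1-\eta^2/2)N\xi_1\ \text{ under }P.
\end{equation}

\subsection{Orthogonal noise at one order}

\begin{lemma}\label{lem:mgf}
Let $\Lambda(x)=\log\E e^{x\xi_1}$. Then $\Lambda$ is nondecreasing on $\R_+$, and for $\alpha>1$ and $0\le x\le z$,
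\[
\frac{\Lambda(\alpha z)}\alpha-\frac{\Lambda((\alpha-1)x)}{\alpha-1}\le\frac{\alpha z^2-(\alpha-1)x^2}{2m}.
\]
\end{lemma}

\begin{proof}
The odd moments of $\xi_1$ vanish, and $\E\xi_1^{2j}=(2j-1)!!/[m(m+2)\cdots(m+2j-2)]$. So $e^{\Lambda(x)}=\sum_jc_jx^{2j}$ with $c_0=1$ and $c_{j+1}=c_j/[(2j+2)(m+2j)]$. It follows that, for $x>0$,
\[
\frac{\Lambda'(x)}x=\E\frac1{m+2J}>0,\qquad\text{where }\mathbb P(J=j)\propto c_jx^{2j}.
\]
The derivative of this expectation is $\frac2x\Cov(J,\frac1{m+2J})\le0$, whence $\Lambda''(x)\le\Lambda'(x)/x\le1/m$. Thus $\Delta(x)=x^2/(2m)-\Lambda(x)$ is convex on $\R_+$, with $\Delta(0)=\Delta'(0)=0$. This gives $\Delta((\alpha-1)x)\le\Delta((\alpha-1)z)\le\frac{\alpha-1}\alpha\Delta(\alpha z)$, which rearranges to the claim.
\end{proof}

\begin{lemma}\label{lem:one}
If $\mathcal D_\alpha(P\|Q)\le\varepsilon$, then $\norm N_2+\alpha\eta\sqrt b\ge a\bar\eta\sqrt{\alpha m/(2\varepsilon)}$.
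\end{lemma}

\begin{proof}
For $\ell>0$, let $\phi(y)=\ell y_2-\Lambda(\alpha\ell\norm{y_{\ge2}})/\alpha$. Integrating over $\xi$ shows that $\E_Qe^{\alpha\phi}=1$. By~\eqref{eq:holder},
\[
\frac1{\alpha-1}\log\E_Pe^{(\alpha-1)\phi}\le\frac\varepsilon\alpha .
\]
Let $N_-=(1-\eta^2/2)N$ and $N_+=N+\bar\eta|X|$. Under $P$ we have $\norm{y_{\ge2}}\le N_+$, so
\[
\phi\ge\ell\bar\eta X+\ell N_-\xi_1-\Lambda(\alpha\ell N_+)/\alpha .
\]
Integrating over $\xi$ and applying Lemma~\ref{lem:mgf} with $x=\ell N_-$ and $z=\ell N_+$ gives
\[
\E_Pe^{(\alpha-1)\phi}\ge\E\exp\Big((\alpha-1)\Big[\ell\bar\eta X-\frac{\ell^2}{2m}\big(\alpha N_+^2-(\alpha-1)N_-^2\big)\Big]\Big).
\]
Let $B=\E[\alpha N_+^2-(\alpha-1)N_-^2]$. By Jensen's inequality, $\varepsilon/\alpha\ge\ell\bar\eta a-\ell^2B/(2m)$. The choice $\ell=2\varepsilon/(\alpha\bar\eta a)$ gives $B\ge\alpha m\bar\eta^2a^2/(2\varepsilon)$. Finally, since $(1-\eta^2/2)^2=1-\bar\eta^2$,
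\[
B=\E N^2+2\alpha\bar\eta\,\E[N|X|]+\bar\eta^2\,\E[\alpha X^2+(\alpha-1)N^2]\le\big(\norm N_2+\alpha\eta\sqrt b\big)^2.\qedhere
\]
\end{proof}

\subsection{Orthogonal noise at all orders}

\begin{lemma}\label{lem:all}
Suppose that $P$ and $Q$ are $\mu$-close. Let $n=d-2$, let $p\ge4$ be even with $p<n$ and $p\mu^2<1$, and let $q=p/(p-1)$. Then
\[
\norm N_q\ge a\,\frac{\bar\eta}\mu\,\frac{n-p}{\sqrt n}\,2^{-1/p}\,e^{-(1+t)\mu\sqrt p}.
\]
\end{lemma}

\begin{proof}
Let $F(y)=(y_2)_+^{p-1}/\norm{y_{\ge3}}^{p-2}$, with $F(y)=0$ if $y_{\ge3}=0$. We bound $\E_PF-\E_QF$ from both sides.

\textbf{Moments.} The variable $\zeta=\xi_1/\sqrt{1-\xi_1^2}$ has the law of $Z/\chi$, where $Z$ is standard normal and $\chi^2$ is an independent chi-square variable with $n$ degrees of freedom. Let $A=\E\zeta_+^p$, which is finite since $p<n$. We use the identities $\E Z_+^p=(p-1)\E Z_+^{p-2}=\frac12(p-1)!!$ and $\E\chi^{2-p}=(n-p)\E\chi^{-p}$, and the Jensen bound $\E\chi^{-p}\ge n^{-p/2}$. By concavity, $\log(2j-1)\ge\frac12\int_{2j-2}^{2j}\log x\,{\rm d}x$, so $(p-1)!!\ge(p/e)^{p/2}$. Hence
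\begin{equation}\label{eq:moments}
(p-1)\E\zeta_+^{p-2}=(n-p)A,\qquad\E\zeta_+^{p-1}\le A^{1/q},\qquad A^{1/p}\ge2^{-1/p}\sqrt{\frac p{en}} .
\end{equation}

\textbf{Upper bound.} Under $Q$, $F=N(\xi_1)_+\zeta_+^{p-2}\le N\zeta_+^{p-1}$, so $\norm F_{L^q(Q)}\le\norm N_qA^{1/q}$. Let $\cL={\rm d}P/{\rm d}Q$ and $\alpha=\sqrt p/\mu>p$. Then $\E_Q\cL^\alpha\le e^{\alpha^2\mu^2/2}=e^{p/2}$. Moreover,
\[
\sup_{x\ge1}\frac{(x-1)^p}{x^\alpha}=\Big(\frac p\alpha\Big)^p\Big(1-\frac p\alpha\Big)^{\alpha-p}\le\Big(\frac p\alpha\,e^{-1+p/\alpha}\Big)^p .
\]
As $p/\alpha=\mu\sqrt p$, we get $\norm{(\cL-1)_+}_{L^p(Q)}\le\mu\sqrt{p/e}\,e^{\mu\sqrt p}$. By H\"older's inequality,
\begin{equation}\label{eq:up}
\E_PF-\E_QF\le\norm N_qA^{1/q}\,\mu\sqrt{p/e}\;e^{\mu\sqrt p}.
\end{equation}

\textbf{Lower bound.} In the coupling~\eqref{eq:coupling}, passing from $Q$ to $P$ leaves $y_{\ge3}$ unchanged and adds $\bar\eta X-\eta^2N\xi_1/2$ to $y_2$. Since $F$ is convex in $y_2$, on $\{N>0\}$ the increment of $F$ is at least
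\[
(p-1)\,\zeta_+^{p-2}\,\big(\bar\eta X-\eta^2N\xi_1/2\big).
\]
This also holds almost surely on $\{N=0\}$. Indeed, $\{y_{\ge3}=0,\,y_2\ne0\}$ is $Q$-null, hence $P$-null, so $X=0$ there and both sides vanish. Take expectations, using the independence of $\xi$ and $(X,N)$, the bounds $\xi_1\zeta_+^{p-2}\le\zeta_+^{p-1}$ and $\E N\le\norm N_q$, and~\eqref{eq:moments}:
\begin{equation}\label{eq:down}
\E_PF-\E_QF\ge\bar\eta a(n-p)A-\frac{p\eta^2}2\norm N_qA^{1/q}.
\end{equation}

\textbf{Conclusion.} Combine~\eqref{eq:up} and~\eqref{eq:down}, and divide by $A^{1/q}$. Since $\eta^2=t\mu^2$ and $\sqrt e\le2$,
\[
\bar\eta a(n-p)A^{1/p}\le\norm N_q\,\mu\sqrt{p/e}\,\big(e^{\mu\sqrt p}+t\mu\sqrt p\big)\le\norm N_q\,\mu\sqrt{p/e}\;e^{(1+t)\mu\sqrt p}.
\]
The last bound in~\eqref{eq:moments} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Part (i).} Lemma~\ref{lem:one} and~\eqref{eq:ab} give, for every $\rho\ge\rho_0$,
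\begin{equation}\label{eq:tangential}
\sqrt{V'}\ge\frac{\norm{N_\rho}_2}{a_\rho}\ge\bar\eta\sqrt{\frac{\alpha(d-1)}{2\varepsilon}}-\alpha\eta\sqrt{1+V'} .
\end{equation}
This holds trivially for $d=1$. Let $V'\downarrow V$.

\textbf{Part (ii).} Let $\lambda=e^{k\beta}=(1+\eta)^k$. Consecutive points among $(1+\eta)^j\rho\mathbf e_1$, $0\le j\le k$, are adjacent. So the laws of $M(\rho\mathbf e_1)$ and $M(\lambda\rho\mathbf e_1)$ are $k\mu$-close, and their chi-square divergence is at most $e^{k^2\mu^2}-1$. Cauchy--Schwarz, applied to the first coordinate, gives the Hammersley--Chapman--Robbins bound
\[
(\lambda a_{\lambda\rho}-a_\rho)^2\le(e^{k^2\mu^2}-1)\Var X_\rho .
\]
Take $\delta$ with $\lambda(1-\delta)>1$, and $\rho$ as in~\eqref{eq:scale}. Then $\Var X_\rho/a_\rho^2\ge(\lambda(1-\delta)-1)^2/(e^{k^2\mu^2}-1)$. Also, \eqref{eq:tangential} with $\varepsilon=\alpha\mu^2/2$ and $\alpha\downarrow1$ gives $\E N_\rho^2/a_\rho^2\ge(\bar\eta\sqrt{d-1}/\mu-\eta\sqrt{1+V'})_+^2$. By~\eqref{eq:ab}, these two quantities add up to at most $V'$. Let $\delta\downarrow0$, then $V'\downarrow V$.

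\textbf{Part (iii).} We may assume $n=d-2>2p$. Let $q=p/(p-1)$, let $k\ge0$ be an integer nearest to $x=(2-q)\beta/\mu^2$, and let $\lambda=e^{k\beta}$. Apply~\eqref{eq:holder} to the $k\mu$-close laws of $M(\lambda\rho\mathbf e_1)$ and $M(\rho\mathbf e_1)$, with $F(y)=\norm{y_{\ge2}}^q$ and $\alpha=2/(2-q)$. As $\alpha/(\alpha-1)=2/q$, this gives
\[
\E N_\rho^2\ge\exp\Big(2k\beta-\frac{k^2\mu^2}{2-q}\Big)\norm{N_{\lambda\rho}}_q^2 .
\]
Since $|k-x|\le\min\{x,1/2\}$, we have $(k-x)^2\le x/2$, and the exponent is
\[
\frac{\mu^2}{2-q}\big(x^2-(k-x)^2\big)\ge(2-q)s-\frac\beta2\ge s-\frac{2t}p-\frac\eta2 .
\]
Choose $\rho$ as in~\eqref{eq:scale}. Use~\eqref{eq:ab} at radius $\rho$ and Lemma~\ref{lem:all} at radius $\lambda\rho$:
\[
V'\ge(1-\delta)^2\,t\Big(1-\frac{\eta^2}4\Big)\frac{(n-p)^2}n\,4^{-1/p}\exp\Big(s-\frac{2t}p-\frac\eta2-2(1+t)\mu\sqrt p\Big).
\]
We have $(n-p)^2/n\ge d-2p-2$, $4^{-1/p}\ge e^{-2/p}$, and $1-\eta^2/4\ge e^{-\eta/2}$ for $\eta\le1$. Let $\delta\downarrow0$, then $V'\downarrow V$.\qed

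\subsection{Proof of Corollary~\ref{cor:sharp}}

By continuity, parts (ii) and (iii) of Theorem~\ref{thm:lower} hold for $V=V^\star$. By~\eqref{eq:mse},
\begin{equation}\label{eq:vstar}
V^\star\le d\,te^s\big(1+\min\{3/d,\,5te^t\}\big).
\end{equation}
For the first statement, we may pass to subsequences and assume that either $t\to0$ or $\inf t>0$. In the second case $d\to\infty$. In both cases, \eqref{eq:vstar} gives the upper bound.

\textbf{Case $t\to0$.} Here $e^s\to1$ and $V^\star=O(dt)$. Use (ii) with $k=1$. Since $1/(e^z-1)\ge1/z-1/2$, the first term is at least $t(1-\mu^2/2)=t-o(dt)$. Moreover $\eta\sqrt{1+V^\star}\le\mu\sqrt t+\eta\sqrt{V^\star}=o(\sqrt{dt})$, so the second term is at least $(d-1)t-o(dt)$.

\textbf{Case $\inf t>0$.} Fix $C\ge4$, and let $p$ be the smallest even integer with $p\ge C(1+t)$. Then $p\le2C(1+t)=o(d)$, and
\[
(1+t)\mu\sqrt p\le(1+t)\,\eta\sqrt{2C(1+t)/t}\to0 .
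\]
In particular $p\mu^2<1$ eventually, and (iii) gives $\liminf V^\star/(d\,te^s)\ge e^{-2/C}$. Let $C\to\infty$.

For the second statement, use (ii) with $k$ an integer nearest to $\beta/\mu^2$. Then $V^\star\ge(1-e^{-k\beta})^2e^{s-\mu^2/4}=(1-o(1))e^s$. Conversely, \eqref{eq:vstar} gives $\log V^\star\le s+O(\log t)=(1+o(1))s$.\qed

\section{Utility of gradient descent (Proof of Theorem~\ref{thm:gd})}\label{app:gd}

Privacy follows from Theorem~\ref{thm:main} and the adaptive composition of GDP. For utility, each step has $t=T\eta^2/\mu_{\rm tot}^2\le1/(3d_H)\le1/3$, so $2te^s\le3t$. Condition on $\theta_j$, and let $g=\nabla f(\theta_j)$. By~\eqref{eq:cov}, the released gradient $\hat g$ has mean $g$ and covariance at most $3t(\norm g^2+r^2)I_d$. Therefore
\[
\E[\hat g^\top H\hat g\mid\theta_j]\le L\norm g^2+3tLd_H(\norm g^2+r^2)\le2L\norm g^2+3tLd_Hr^2 .
\]
Taylor's formula gives $f(\theta_{j+1})\le f(\theta_j)-\tau\langle g,\hat g\rangle+\frac{\tau^2}2\hat g^\top H\hat g$. With $\tau=1/(2L)$, we obtain
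\begin{align*}
\E[f(\theta_{j+1})\mid\theta_j]-f_\star&\le f(\theta_j)-f_\star-\frac{\norm g^2}{4L}+\frac{3td_Hr^2}{8L}\\
&\le\Big(1-\frac\nu{2L}\Big)\big(f(\theta_j)-f_\star\big)+\frac{3td_Hr^2}{8L}.
\end{align*}
Iterating this inequality and using $tr^2=T\Rrel^2/\mu_{\rm tot}^2$ gives the result.\qed

\end{document}
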